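# Dynamic CoVaR Models without Initial Values: Sharp Invertibility and Consistent Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic models for the Value-at-Risk (VaR) and the systemic risk measure CoVaR are recursions with an unobserved initial value. The usual remedy is to assume that the recursion contracts. We find the exact condition under which the initial value is not needed. Our models are stationary and ergodic, with a twice continuously differentiable recursion, logarithmic moments, continuous conditional marginals and unique quantiles. Call such a model non-degenerate if its state has a density and the past carries finite information about the next observation. The VaR and CoVaR of a non-degenerate model can be forecast consistently from the data if and only if the top Lyapunov exponent along the true path is non-positive. This follows from an entropy formula, which holds for general smooth observation-driven models under the same ergodicity, moment and non-degeneracy conditions. We also give a penalized two-step M-estimator that needs no initial value. For a compact, identified and locally Lipschitz parametrization, it is strongly consistent whenever the exponent is non-positive. For non-degenerate models that condition on the observed infinite past, it therefore needs no stability assumption at all.

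**Keywords:** CoVaR, EGARCH, Entropy Formula, Initial Values, Invertibility, Lyapunov Exponent

**JEL classification:** C14, C22, C58, G17

## 1 Motivation

Risk forecasts are commonly produced by recursions, in which tomorrow's value is a function of today's value and today's losses. Examples are the EGARCH model of Nelson (1991) for volatility and the CAViaR models of Engle and Manganelli (2004) for the VaR. Dimitriadis and Hoga (2022) introduce such recursions for the CoVaR of Adrian and Brunnermeier (2016) and estimate them in two steps.

The value at which a recursion starts is not observed. Dimitriadis and Hoga (2022, Theorem 2) show that an arbitrary start does not harm consistency if the distance between two runs shrinks by a fixed factor in every period and for every parameter value. They verify this for stable linear recursions and leave non-linear ones open. For likelihood models, Straumann and Mikosch (2006), Wintenberger (2013) and Blasques et al. (2018) only require contraction on average, but measure it by the worst case over the state space. All these conditions are sufficient ones. When they fail, it is not known whether the data still reveal the risk measure.

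The closest earlier results are those of Chan and Tong (2010) and Sorokin (2011). They relate the behavior of the recursion near the true path to the Lyapunov exponent $\lambda_1$ along that path. Their results concern one forecasting method, namely running the recursion from a guessed start. That method can fail when $\lambda_1<0$ (Example 2), and its failure when $\lambda_1>0$ does not rule out other methods.

Our first main contribution is an answer for all methods. For smooth, stationary ergodic and non-degenerate models with regular quantiles (Assumptions 1–3), the model's VaR and CoVaR can be forecast consistently if and only if $\lambda_1\le0$. The boundary case is included, the two equations may be coupled and of any order, and no conditional distribution is parametrized.

Our second contribution is the identity behind this result (Assumptions 1–2),
$$\kappa+h=\sum_i\max(\lambda_i,0).$$
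Here, $\kappa$ is the loss in expected log score per period from not knowing the initial value, and $h$ is the entropy rate of the state given the data. The identity applies to general observation-driven models. For instance, it tells exactly when EGARCH(1,1) volatility is a function of past returns, under the mild conditions of Example 1.

Our third contribution is an estimator that is strongly consistent throughout the region $\lambda_1\le0$ (Assumptions 1, 3 and 4). It treats the initial value as a parameter and charges for the number of digits used. It needs neither mixing nor any stability of the recursion at false parameter values. If a non-degenerate model conditions on the observed infinite past, our identity forces $\lambda_1\le0$, so no contraction condition has to be imposed. We do not derive a rate or a limiting distribution.

Special cases of the identity are classical. Without observations it is the formula of Pesin (1977). With observations that are independent of the past it is of the type proved by Ledrappier and Young (1988). In both cases $\kappa=0$. For linear systems, an information flow is known to equal the sum of the logarithms of the unstable roots, as in the Kolmogorov–Szegő formula for moving averages and in Elia (2004). Recovery of a finite state from its outputs is studied by Travers and Crutchfield (2011).

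Our proof adapts the counting argument of Ruelle (1978) and the return-time partition of Mañé (1981), and it uses the information accounting of Massey (1990). What is new is that the observations both drive a non-linear state and depend on it in an unrestricted way. The penalty follows the idea of Barron and Cover (1991).

Section 2 introduces the models and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2 Modeling and Estimation

### 2.1 The CoVaR

We observe $W_t=(X_t,Y_t,Z_t')'\in\mathbb R^m$ for $t=1,\dots,n$. Here, $X_t$ is the loss of a reference position, $Y_t$ is the loss of interest, and $Z_t$ collects any covariates. Fix $\alpha,\beta\in(0,1)$. For a law of $(X,Y)$, the VaR is the lower $\beta$-quantile $v$ of $X$. Following Girardi and Ergün (2013), the CoVaR is the lower $\alpha$-quantile of $Y$ given $X\ge v$.

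### 2.2 Dynamic Models and Their Initial Information

Let $\varphi:\mathbb R\to\mathbb R$ be a known, continuous and strictly increasing link, such as the identity or the exponential. The model values are $v_t=\varphi(R_{1,t})$ and $c_t=\varphi(R_{2,t})$, where $R_t=(R_{1,t},R_{2,t})'$ satisfies
$$R_{t+1}=\psi(R_t,\dots,R_{t-\ell+1},W_t;\theta_0),\qquad \theta_0\in\Theta\subset\mathbb R^p,$$
for a measurable $\psi$. With the state $S_t=(R_t',\dots,R_{t-\ell+1}')'\in\mathbb R^d$, this becomes
$$S_{t+1}=g(S_t,W_t;\theta_0)=:g_t(S_t),\qquad t\in\mathbb Z.\tag{1}$$

We distinguish two information sets,
$$\mathcal F_t=\sigma(S_{u+1},W_u:u\le t),\qquad \mathcal G_t=\sigma(W_u:u\le t).$$
The first contains the initial information, whereas the second contains only observables. The model is *correctly specified* if $(v_t,c_t)$ is the (VaR, CoVaR) of $(X_t,Y_t)$ given $\mathcal F_{t-1}$. We call it *invertible* if $S_t$ is almost surely (a.s.) equal to a $\mathcal G_{t-1}$-measurable variable. This is weaker than convergence of the recursion from an arbitrary start.

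### 2.3 Parameter Estimation

For $\vartheta=(\theta,s)\in\Theta\times\mathbb R^d$, put $S_1(\vartheta)=s$ and $S_{t+1}(\vartheta)=g(S_t(\vartheta),W_t;\theta)$. Denote the resulting model values by $v_t(\vartheta)$ and $c_t(\vartheta)$. Take a continuous and strictly increasing $\Gamma:\mathbb R\to(0,1)$, and define the bounded quantile score
$$\rho_\tau(a,y)=\big[\mathbf 1_{\{y\le a\}}-\tau\big]\big[\Gamma(a)-\Gamma(y)\big]\in[0,1].$$

Let $\Theta$ be compact. For each $k\in\mathbb N$, fix a finite set $\mathcal N_k\subset\Theta\times\mathbb R^d$ that comes within $2^{-k}$ of every point of $\Theta\times[-k,k]^d$, with $\log|\mathcal N_k|=O(k)$. Put
$$D_n(k)=\sqrt{2\big(\log|\mathcal N_k|+k+2\log n\big)/n}.$$

In the first step, we minimize
$$\frac1n\sum_{t=1}^n\rho_\beta\big(v_t(\vartheta),X_t\big)+2D_n(k)\tag{2}$$
over $k\in\mathbb N$ and $\vartheta\in\mathcal N_k$, and call the fitted VaR path $\widehat v_t$. In the second step, we minimize
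$$\frac1n\sum_{t=1}^n\mathbf 1_{\{X_t>\widehat v_t\}}\,\rho_\alpha\big(c_t(\vartheta),Y_t\big)+2D_n(k)\tag{3}$$
over the same set, and call the fitted CoVaR path $\widehat c_t$. Both minima exist because $D_n(k)\to\infty$ as $k\to\infty$. The scores are of the type proposed by Fissler and Hoga (2024).

It remains to combine the two fits. Let $\widehat S_t$ be the state formed from $(\widehat v_u,\widehat c_u)$, $t-\ell<u\le t$. We take $\widehat\theta_n$ to be any minimizer over $\Theta$ of
$$M_n(\theta)=\frac1n\sum_{t=\ell}^{n-1}\min\big\{1,\|\widehat S_{t+1}-g(\widehat S_t,W_t;\theta)\|\big\}.\tag{4}$$
In Dimitriadis and Hoga (2022), the two equations have separate parameters and do not involve each other's lags. Then (4) requires no computation, because it vanishes at the VaR parameter from (2) combined with the CoVaR parameter from (3).

## 3 Asymptotic Properties

### 3.1 The Value of Initial Information

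In this subsection, (1) may be any recursion in $\mathbb R^d$. We write $\nabla$ for derivatives in the state, $\|\cdot\|$ for Euclidean and operator norms, $H$ for Shannon entropy and $I$ for mutual information.

**Assumption 1.**

(i) $\{(S_t,W_t)\}_{t\in\mathbb Z}$ is strictly stationary and ergodic, and $\mathbb E\log^+\|S_1\|<\infty$.

(ii) For every $w$, the map $g(\cdot,w;\theta_0)$ is twice continuously differentiable. Moreover, $\mathbb E\log K_1<\infty$, where
$$K_t=2+\sup_{\|s-S_t\|\le1}\big\{\|\nabla g_t(s)\|+\|\nabla^2g_t(s)\|\big\}.$$

**Assumption 2.**

(i) $S_1$ has a Lebesgue density.

(ii) $I(W_1;\mathcal F_0)<\infty$.

Assumption 1 bounds derivatives only near the true path, and only logarithmically. Assumption 2 is the non-degeneracy condition. Its item (ii) holds if $\mathbb E\log^+\|W_1\|<\infty$ and the conditional density of $W_1$ is bounded by some $\bar f$ with $\mathbb E\log^+\bar f<\infty$. To see this, bound the information by the expected divergence from the density proportional to $(1+\|w\|)^{-m-1}$. Example 3 shows that neither item can be dropped.

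Let $J_t=\nabla g_t(S_t)$, and let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values. Under Assumption 1, the Lyapunov exponents
$$\lambda_i=\lim_{n\to\infty}\frac1n\log\sigma_i(J_n\cdots J_1)\in[-\infty,\infty)$$
exist a.s. and are constant (Ruelle, 1979). Put $\Lambda=\sum_i\max(\lambda_i,0)$.

Let $U_t^j$ be the half-open dyadic cube of side $2^{-j}$ that contains $S_t$. We define
$$\kappa=I(W_1;\mathcal F_0\mid\mathcal G_0),\qquad h_j=\lim_{n\to\infty}\frac1nH(U_1^j,\dots,U_n^j\mid\mathcal G_n),\qquad h=\sup_jh_j.$$
The limit exists by subadditivity. The number $\kappa$ is the expected Kullback–Leibler divergence of the law of $W_1$ given $\mathcal F_0$ from its law given $\mathcal G_0$. It is thus the excess log score of the best forecaster who sees the infinite past but not the state. The number $h$ measures the uncertainty about the state path that remains in hindsight.

**Theorem 1.** *Suppose Assumption 1 holds.*

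*(a) It holds that $\kappa+h\le\Lambda$.*

*(b) If Assumption 2 also holds, then $\kappa+h=\Lambda$.*

*(c) If all maps $g(\cdot,w;\theta_0)$ are affine, or all act coordinatewise by monotone functions, then $h=0$.*

**Proof:** See Appendix A.

**Corollary 1.** *Suppose Assumption 1 holds, and $S_t$ is a measurable function of the conditional laws of $W_u$ given $\mathcal F_{u-1}$, $u\le t$. If $\lambda_1\le0$, the model is invertible. Under Assumption 2, it is invertible if and only if $\lambda_1\le0$.*

**Proof:** See Appendix B.

The condition on $S_t$ is met whenever the state consists of conditional means, volatilities, quantiles or other risk measures, together with their lags.

### 3.2 Forecasting

We return to the (VaR, CoVaR) model. Let $F_t^X$ be the distribution function of $X_t$ given $\mathcal F_{t-1}$. Let $F_t^{Y|X}$ be that of $Y_t$ given $\mathcal F_{t-1}$ and $X_t\ge v_t$.

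**Assumption 3.** The model is correctly specified. Almost surely, both marginals of $(X_t,Y_t)$ given $\mathcal F_{t-1}$ are continuous, and the equations $F_t^X(x)=\beta$ and $F_t^{Y|X}(y)=\alpha$ have unique solutions.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold.*

*(a) If $\lambda_1\le0$, there are forecasts $(\widetilde v_{n+1},\widetilde c_{n+1})$ based on $W_1,\dots,W_n$ such that*
$$(\widetilde v_{n+1},\widetilde c_{n+1})-(v_{n+1},c_{n+1})\overset{\mathbb P}{\longrightarrow}0.$$
*The same forecasting rule works for all such models.*

*(b) If $\lambda_1>0$ and Assumption 2 holds, there is an $\varepsilon>0$ such that*
$$\mathbb P\big\{\|(\widetilde v,\widetilde c)-(v_t,c_t)\|>\varepsilon\big\}\ge\varepsilon$$
*for every $t$ and every $\mathcal G_{t-1}$-measurable pair $(\widetilde v,\widetilde c)$.*

**Proof:** See Appendix B.

Part (b) applies even to a forecaster who knows $\theta_0$, the law of the process and the infinite past of the observations. The VaR and CoVaR given $\mathcal G_{t-1}$ still exist in that case, but they are not the model values. The rule in part (a) is nonparametric and serves to establish existence.

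### 3.3 Consistency

**Assumption 4.**

(i) $\Theta$ is compact, and $g(\cdot,w;\cdot)$ is continuous on $\mathbb R^d\times\Theta$ for every $w$.

(ii) There is a stationary sequence $K_t'$ with $\mathbb E\log^+K_1'<\infty$ such that $\|g(s,W_t;\theta)-g_t(s)\|\le K_t'\|\theta-\theta_0\|$ for $\|s-S_t\|\le1$ and all $\theta\in\Theta$ in a fixed neighborhood of $\theta_0$.

(iii) $\mathbb P\{g(S_1,W_1;\theta)\ne S_2\}>0$ for every $\theta\in\Theta\setminus\{\theta_0\}$.

Item (iii) is the minimal identification condition. If it fails, two parameter values generate the same path.

**Theorem 3.** *Suppose Assumptions 1, 3 and 4 hold, and $\lambda_1\le0$. Then, as $n\to\infty$,*
$$\widehat\theta_n\overset{a.s.}{\longrightarrow}\theta_0\qquad\text{and}\qquad\frac1n\sum_{t=1}^n\min\big\{1,|\widehat v_t-v_t|+|\widehat c_t-c_t|\big\}\overset{a.s.}{\longrightarrow}0.$$

**Proof:** See Appendix C.

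When $\lambda_1\le0$, it takes only $o(n)$ digits of $(\theta_0,S_1)$ to reproduce the true path for $n$ periods, so the penalty for doing so vanishes. The penalty also prevents unstable candidates from fitting the noise.

**Corollary 2.** *Suppose Assumptions 1–4 hold, and $(v_t,c_t)$ is the (VaR, CoVaR) given the observed past $\mathcal G_{t-1}$. Then $\lambda_1\le0$, and the conclusions of Theorem 3 hold.*

**Proof:** The model is invertible by assumption, so Corollary 1 gives $\lambda_1\le0$. ∎

Conditioning on the observed infinite past is the case that motivates the contraction condition of Dimitriadis and Hoga (2022).

## 4 Examples

**Example 1 (exponential models).** Let $X_t=\sigma_{X,t}\varepsilon_{X,t}$ and $Y_t=\sigma_{Y,t}\varepsilon_{Y,t}$. The innovation pairs are i.i.d. with finite first moments and a bounded, everywhere positive density. Their VaR $v_\varepsilon$ and CoVaR $c_\varepsilon$ are positive. For $i\in\{X,Y\}$, take the causal stationary solution of
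$$\log\sigma_{i,t+1}=\omega_i+B_i\log\sigma_{i,t}+a_i|\varepsilon_{i,t}|+b_i\varepsilon_{i,t},\qquad |B_i|<1,\quad |a_i|\ne|b_i|.$$
Then $v_t=v_\varepsilon\sigma_{X,t}$ and $c_t=c_\varepsilon\sigma_{Y,t}$. With $\varphi=\exp$ and $\ell=1$, the VaR equation reads
$$R_{1,t+1}=\widetilde\omega_X+B_XR_{1,t}+\big(v_\varepsilon a_X|X_t|+v_\varepsilon b_XX_t\big)e^{-R_{1,t}},$$
and the CoVaR equation is analogous. Let $\theta$ collect the eight coefficients, ranging over a compact set.

We check the assumptions in turn.

- Assumption 1 holds since $\mathbb E\|S_1\|<\infty$ and $K_t$ is at most a constant times $1+|\varepsilon_{X,t}|+|\varepsilon_{Y,t}|$.
- Since $|a_i|\ne|b_i|$, the pair of terms $a_i|\varepsilon_{i,t}|+b_i\varepsilon_{i,t}$ has a density. It is independent of $S_t$, which gives Assumption 2(i).
- The conditional density of $(X_t,Y_t)$ is positive and at most a constant times $(\sigma_{X,t}\sigma_{Y,t})^{-1}$. This gives Assumptions 2(ii) and 3.
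- The recursion is linear in $\theta$, and $1$, $\log\sigma_{i,t}$, $|\varepsilon_{i,t}|$ and $\varepsilon_{i,t}$ are linearly independent. This gives Assumption 4.

The matrix $J_t$ is diagonal. Hence, $(v_t,c_t)$ can be forecast consistently if and only if
$$\mathbb E\log\big|B_i-a_i|\varepsilon_{i,t}|-b_i\varepsilon_{i,t}\big|\le0\qquad\text{for } i=X,Y.\tag{5}$$
Corollary 1, applied to one series, shows that its EGARCH(1,1) volatility is a function of its past returns if and only if its inequality in (5) holds.

For instance, let $\varepsilon_{i,t}$ be standard normal and $(B_i,a_i,b_i)=(0.98,0.05,0.075)$. The second moment of the variable inside the logarithm is about $0.89$, so (5) holds by Jensen's inequality. Yet the derivative of the recursion is unbounded over the state space. The EGARCH conditions of Straumann and Mikosch (2006) and Wintenberger (2013) require $a_i\ge|b_i|$ and do not apply.

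The remaining examples involve only a VaR equation.

**Example 2 (a guessed start can fail).** Let $v_{t+1}=-3\tanh(v_t)+\tanh(X_t)/4$ and $X_t=v_t+u_t$, where the $u_t$ are i.i.d. normal with $\beta$-quantile zero. Whatever the data, the recursion swaps the half-lines $[3/2,\infty)$ and $(-\infty,-3/2]$. On each of them, its derivative is at most $0.55$ in modulus, and the map $v_t\mapsto v_{t+1}$ for fixed $u_t$ is a contraction. So there is a stationary ergodic solution with alternating sign and $\lambda_1<0$. A recursion started at any fixed $s$ with $|s|\ge3/2$ has the wrong sign forever with probability $1/2$. The model is nevertheless invertible by Corollary 1.

**Example 3 (Assumption 2 is needed).** If the $X_t$ are i.i.d. with VaR zero, then $v_t=0$ solves $v_{t+1}=2v_t$. Only item (i) fails here. Next, let $X_t$ be a stationary Gaussian autoregression with VaR $v_t=q+X_{t-1}/2$, and use the covariate $Z_t=X_{t-1}$. Then $v_{t+1}=q+X_t/2+2(v_t-q-Z_t/2)$, and only item (ii) fails. Both models are invertible with $\lambda_1=\log2$.

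**Example 4 (estimation beyond the boundary).** Let $X_t=\varepsilon_t+b\varepsilon_{t-1}$ with $b\neq0$ and i.i.d. $N(0,\sigma^2)$ innovations. Let $q$ be the standard normal $\beta$-quantile. The VaR given past innovations satisfies
$$v_{t+1}=(1+b)\sigma q+bX_t-bv_t.$$
Theorem 1 gives the classical value $\kappa=\log^+|b|$. The parameters $(b,\sigma)$ and $(1/b,|b|\sigma)$ yield the same law for the data. Thus no estimator can satisfy Theorem 3 if the condition $\lambda_1\le0$ is simply removed.

## 5 Conclusion

For smooth, stationary ergodic and non-degenerate (VaR, CoVaR) recursions with regular quantiles, the sign of the top Lyapunov exponent decides whether initial values matter. If it is non-positive, the data reveal the risk measures, and under Assumption 4 a penalized two-step estimator recovers the parameters. If it is positive, no method recovers the model's risk measures, and Theorem 1 quantifies the missing information. Rates of convergence, limiting distributions and efficient computation of the estimator remain open.

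# Appendix

## Notation

We work on the space of two-sided sequences $\{(S_t,W_t)\}$, on which the shift is invertible and ergodic. We write $W_{u:t}=(W_u,\dots,W_t)$, and similarly for other sequences. For $u\le t$, put
$$g_{u,t}=g_{t-1}\circ\dots\circ g_u,\qquad J_{u,t}=J_{t-1}\cdots J_u,\qquad K_{u,t}=K_u\cdots K_{t-1},$$
so that $S_t=g_{u,t}(S_u)$. Constants $C_d$ depend only on $d$ and may change from line to line.

Besides the chain rule and the data processing inequality, we use two standard facts (Gray, 2011).

**(I1)** If $\sigma$-fields $\mathcal A_j$ increase to $\mathcal A$, then $I(\mathcal A_j;W\mid\mathcal C)\uparrow I(\mathcal A;W\mid\mathcal C)$. Also, $H(U\mid\mathcal A_j)\downarrow H(U\mid\mathcal A)$ for countably valued $U$ with finite entropy.

**(I2)** If $q$ is an $\mathcal A$-measurable mass function with total mass at most one, then $H(U\mid\mathcal A)\le-\mathbb E\log q(U)$.

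Apply (I2) with mass proportional to $(1+\|x\|)^{-d-1}$ on the cube with center $x$. By Assumption 1(i), this gives $H(U_1^j)<\infty$.

## A Proof of Theorem 1

### A.1 The Upper Bound

**Lemma 1.** *If $\|s-S_u\|\le\varepsilon\le K_{u,t}^{-1}$, then $\|\nabla g_{u,t}(s)-J_{u,t}\|\le\varepsilon K_{u,t}^2$.*

**Proof:** By induction, $s_i=g_{u,i}(s)$ satisfies $\|s_i-S_i\|\le\varepsilon K_{u,i}\le1$ for $u\le i\le t$. Hence $\|\nabla g_i(s_i)\|\le K_i$ and $\|\nabla g_i(s_i)-J_i\|\le\varepsilon K_iK_{u,i}$. Replacing the factors of the product one at a time gives the bound $\varepsilon K_{u,t}\sum_{i=u}^{t-1}K_{u,i}$. The sum is at most $K_{u,t}$ because every $K_i\ge2$. ∎

For a matrix $A$, put $N(A)=\prod_i\max\{1,\sigma_i(A)\}$. We have $0\le\log N(J_{1,L+1})\le d\log K_{1,L+1}$, and $L^{-1}\log K_{1,L+1}$ is uniformly integrable in $L$. Therefore,
$$L^{-1}\,\mathbb E\log N(J_{1,L+1})\longrightarrow\Lambda,\qquad L\to\infty.\tag{A.1}$$

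**Lemma 2.** *For every $L\in\mathbb N$,*
$$\limsup_{j\to\infty}H(U^j_{L+1}\mid U_1^j,\mathcal G_L)\le\mathbb E\log N(J_{1,L+1})+C_d.$$

**Proof:** Let $x_t$ be the center of $U_t^j$, and let $j$ be so large that $\varepsilon=2^{-j}\sqrt d\le1$. Then $\|x_t-S_t\|\le\varepsilon/2$. We construct two mass functions on the cubes of side $2^{-j}$, both determined by $U_1^j$ and $\mathcal G_L$.

Put $\widetilde J=\nabla g_{1,L+1}(x_1)$. Let $q_1$ be uniform on the cubes that meet the closed $\varepsilon$-neighborhood of the ellipsoid
$$\{g_{1,L+1}(x_1)+\widetilde Jx:\|x\|\le\varepsilon\}.$$
These cubes lie in a box with half-sides $(\sigma_i(\widetilde J)+2)\varepsilon$, so there are at most $C_dN(\widetilde J)$ of them.

Consider the event $\mathsf E_j=\{\varepsilon K_{1,L+1}^2\le1\}$. On it, Lemma 1 shows that $\nabla g_{1,L+1}$ is within $1$ of $J_{1,L+1}$ on the segment from $x_1$ to $S_1$. Hence $N(\widetilde J)\le2^dN(J_{1,L+1})$ and
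$$\|S_{L+1}-g_{1,L+1}(x_1)-\widetilde J(S_1-x_1)\|\le\varepsilon.$$
It follows that $-\log q_1(U^j_{L+1})\le\log N(J_{1,L+1})+C_d$ on $\mathsf E_j$.

For cubes with centers $x$ and $y$, put
$$p_t(x,y)=C_d^{-1}\big(1+2^j\|y-g_t(x)\|\big)^{-d-1},$$
with $C_d$ so large that the sum over $y$ is at most one. Let $q_2$ be the composition of the kernels $p_1,\dots,p_L$, started at $x_1$. We have $\|x_{t+1}-g_t(x_t)\|\le\varepsilon K_t$. Keeping only the realized path in the composition gives $-\log q_2(U^j_{L+1})\le C_d\log K_{1,L+1}$ everywhere.

Now (I2) with $q=(q_1+q_2)/2$ bounds the conditional entropy by
$$\mathbb E\log N(J_{1,L+1})+C_d+C_d\,\mathbb E\big[\mathbf 1_{\mathsf E_j^c}\log K_{1,L+1}\big].$$
The last term tends to zero by dominated convergence. ∎

**Proof of Theorem 1(a):** Fix $L$, $j$ and $j'$. Put $Q_i=U^j_{iL+1}$ and $A_i=H(Q_{0:i}\mid\mathcal G_{iL})<\infty$. By the chain rule and stationarity,
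$$\begin{aligned}A_{i+1}&=A_i-I\big(Q_{0:i};W_{iL+1:(i+1)L}\mid\mathcal G_{iL}\big)+H\big(Q_{i+1}\mid Q_{0:i},\mathcal G_{(i+1)L}\big)\\&\le A_i-I(U_1^j;W_{1:L}\mid\mathcal G_0)+H(U^j_{L+1}\mid U_1^j,\mathcal G_L).\end{aligned}$$
Moreover,
$$H(U^{j'}_{1:iL}\mid\mathcal G_{iL})\le A_i+i\sum_{t=1}^LH(U_t^{j'}\mid U_1^j,\mathcal G_L).$$
Combine the two displays, divide by $i$ and let $i\to\infty$. This yields
$$I(U_1^j;W_{1:L}\mid\mathcal G_0)+Lh_{j'}\le H(U^j_{L+1}\mid U_1^j,\mathcal G_L)+\sum_{t=1}^LH(U_t^{j'}\mid U_1^j,\mathcal G_L).$$

Let $j\to\infty$. The last sum vanishes by (I1), since $S_t$ is a function of $S_1$ and $W_{1:t-1}$. By (I1) and Lemma 2,
$$I(S_1;W_{1:L}\mid\mathcal G_0)+Lh_{j'}\le\mathbb E\log N(J_{1,L+1})+C_d.\tag{A.2}$$
By the chain rule and stationarity, the first term equals $\sum_{t=1}^LI(S_{2-t};W_1\mid\mathcal G_0)$. By (1), the $\sigma$-fields $\sigma(S_{2-t})\vee\mathcal G_0$ increase to $\mathcal F_0$, so the summands increase to $\kappa$. Divide (A.2) by $L$, let $L\to\infty$ using (A.1), and take the supremum over $j'$. ∎

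### A.2 The Lower Bound

We show that the data, together with a coarse description of the state path, confine $S_1$ to a set of volume about $e^{-n\Lambda}$. Yet they carry only about $n(\kappa+h)$ units of information on $S_1$. By a *code* we mean a sequence $\{C_t\}$ obtained by applying one countably valued measurable function to the shifts of $\{(S_u,W_u)\}$, with $H(C_1)<\infty$.

**Lemma 3.** *Under Assumptions 1 and 2(ii), every code satisfies*
$$\limsup_{n\to\infty}\frac1nI(S_1;W_{1:n},C_{1:n})\le\kappa+h.$$

**Proof:** The information is at most $I(\mathcal F_0;W_{1:n})+H(C_{1:n}\mid W_{1:n})$. Since $\mathcal F_{t-1}=\mathcal F_0\vee\sigma(W_{1:t-1})$,
$$I(\mathcal F_0;W_{1:n})=\sum_{t=1}^n\big[I(\mathcal F_{t-1};W_t)-I(W_{1:t-1};W_t)\big].$$
All terms are finite by Assumption 2(ii). By stationarity and (I1), the brackets converge to $I(\mathcal F_0;W_1)-I(\mathcal G_0;W_1)=\kappa$.

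Next, $e_j=H(C_1\mid U^j_{1-j:1+j},W_{1-j:1+j})$ tends to zero by (I1). For $n>2j$,
$$H(C_{1:n}\mid W_{1:n})\le H(U^j_{1:n}\mid W_{1:n})+ne_j+2jH(C_1).$$
Cutting $\{1,\dots,n\}$ into blocks of length $L$ shows, for all $L,k\in\mathbb N$, that
$$\limsup_{n\to\infty}\frac1nH(U^j_{1:n}\mid W_{1:n})\le\frac1LH(U^j_{1:L}\mid W_{-k:L}).$$
As $k\to\infty$ and then $L\to\infty$, the right-hand side tends to $h_j\le h$. Finally, let $j\to\infty$. ∎

**Lemma 4.** *Suppose Assumption 1 holds, $\Lambda>0$ and $\eta\in(0,1/4)$. There is a code consisting of sets $C_t\ni S_t$, each a dyadic cube or $\mathbb R^d$, such that the sets*
$$\mathsf A_n=\{s:g_{1,t}(s)\in C_t\text{ for }t=1,\dots,n\}$$
*satisfy $\limsup_nn^{-1}\log\operatorname{vol}(\mathsf A_n)<-\Lambda+2d\eta$ with probability greater than $1-\eta$.*

**Proof:** *Step 1: the splitting.* Let $d_+$ be the number of positive exponents. We use the multiplicative ergodic theorem for possibly singular matrices over an invertible ergodic shift (Froyland et al., 2010; see also Ruelle, 1979). It requires only $\mathbb E\log^+\|J_1\|<\infty$. It gives a measurable, stationary splitting $\mathbb R^d=E_t\oplus V_t$ with $\dim E_t=d_+$, $J_tE_t=E_{t+1}$ and $J_tV_t\subset V_{t+1}$, such that a.s.
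$$\frac1n\log\sigma_{\min}(J_{t,t+n}|_{E_t})\to\lambda_{d_+}>0,\qquad\limsup_n\frac1n\log\|J_{t,t+n}|_{V_t}\|\le0,$$
and
$$\frac1n\log\big|\det(J_{t,t+n}|_{E_t})\big|\to\Lambda.\tag{A.3}$$
Determinants refer to orthonormal bases. Let $\pi_t$ be the projection onto $E_t$ along $V_t$.

*Step 2: the code.* Call $t$ *good* if $\pi_t$ and $\mathrm{Id}-\pi_t$ have norm at most $B$, and
$$\sigma_{\min}(J_{t,t+n}|_{E_t})\ge\max\big\{1,4\|J_{t,t+n}|_{V_t}\|\big\}\qquad\text{for all }n\ge L.$$
Choose $B\ge1$ and $L\in\mathbb N$ such that this has probability greater than $1-\eta$. Put $\delta=\eta/(2B)$.

For good $t$, let $t^+$ be the first good time in $\{t+L,t+2L,\dots\}$. It is a.s. finite by Poincaré recurrence. Put $r_t=\delta K_{t,t^+}^{-2}$, and let $C_t=U_t^{j(t)}$, where $j(t)\ge0$ is the first level at which the cube has diameter below $r_t$. For all other $t$, put $C_t=\mathbb R^d$.

Kac's formula for the $L$-fold shift gives
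$$\mathbb E\big[\mathbf 1_{\{1\text{ is good}\}}\log K_{1,1^+}\big]\le\mathbb E\log K_{1,L+1}<\infty.$$
So the level $j(1)$ has finite mean on the good event, and hence finite entropy. Given the level and $U_1^0$, there are $2^{dj(1)}$ possible cubes. Thus $H(C_1)<\infty$.

*Step 3: cones.* Suppose that $1$ is good, and put $t_0=1$ and $t_{i+1}=t_i^+$. Write $M_i=J_{t_i,t_{i+1}}$, $P_i=\pi_{t_i}$ and $m_i=\sigma_{\min}(M_i|_{E_{t_i}})\ge1$. Then $P_{i+1}M_i=M_iP_i$. By Lemma 1,
$$\|\nabla g_{t_i,t_{i+1}}(s)-M_i\|\le\delta\qquad\text{whenever }\|s-S_{t_i}\|<r_{t_i}.\tag{A.4}$$

Define the cones $\mathcal K_i=\{x:\|x-P_ix\|\le\|P_ix\|\}$. Let $\|M-M_i\|\le\delta$ and $x\in\mathcal K_i$. Since $\|x\|\le2\|P_ix\|$,
$$\|P_{i+1}Mx-M_iP_ix\|\le\eta\|P_ix\|,\qquad\|Mx-P_{i+1}Mx\|\le(m_i/4+\eta)\|P_ix\|.\tag{A.5}$$
As $m_i/4+\eta<m_i-\eta$, the matrix $M$ maps $\mathcal K_i\setminus\{0\}$ into $\mathcal K_{i+1}\setminus\{0\}$.

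*Step 4: the volume.* Let $t_\nu$ be the last $t_i\le n$. Then $\mathsf A_n$ is contained in the open set
$$\mathsf O_n=\{s:\|g_{1,t_i}(s)-S_{t_i}\|<r_{t_i}\text{ for }i=0,\dots,\nu\}.$$
On the intersection of $\mathsf O_n$ with a translate of $E_1$, consider the map
$$\Psi(s)=P_\nu\big(g_{1,t_\nu}(s)-S_{t_\nu}\big).$$
Its values lie in the ball of radius $B$ in $E_{t_\nu}$.

The map $\Psi$ is injective. Indeed, the difference of two distinct points of the slice lies in $\mathcal K_0\setminus\{0\}$. From $t_i$ to $t_{i+1}$, the difference of their images is multiplied by an average of the matrices in (A.4) along a segment. By Step 3, it ends in $\mathcal K_\nu\setminus\{0\}$, where $P_\nu$ does not vanish.

Likewise, $T_i=\nabla g_{1,t_i}(s)E_1$ is a $d_+$-dimensional subspace contained in $\mathcal K_i$, so $P_i$ maps it bijectively onto $E_{t_i}$. The derivative of $\Psi$ is the product of the maps
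$$P_{i+1}\,\nabla g_{t_i,t_{i+1}}\big(g_{1,t_i}(s)\big)\,(P_i|_{T_i})^{-1},\qquad i<\nu.$$
By (A.5), each is within $\eta$ of $M_i|_{E_{t_i}}$. Since $m_i\ge1$,
$$|\det\nabla\Psi(s)|\ge(1-\eta)^{d\nu}\,\big|\det(J_{1,t_\nu}|_{E_1})\big|.$$

Apply the change of variables formula on each slice and integrate over $E_1^\perp$. As $\mathsf O_n$ lies in a unit ball and $\nu\le n$,
$$\operatorname{vol}(\mathsf A_n)\le(2B)^d(1-\eta)^{-dn}\,\big|\det(J_{1,t_\nu}|_{E_1})\big|^{-1}.$$
By the ergodic theorem for the $L$-fold shift, the $t_i$ have a positive limiting frequency a.s. on the event that $1$ is good. Hence $t_\nu/n\to1$. The claim follows from (A.3) and $-\log(1-\eta)<2\eta$. ∎

**Proof of Theorem 1(b):** By part (a), we may assume $\Lambda>0$. Take $\eta\in(0,1/4)$ with $\gamma=\Lambda-2d\eta>0$, and the code of Lemma 4. Let $f$ be the density of $S_1$, and choose $\bar f\ge1$ with $\mathbb P\{f(S_1)>\bar f\}<\eta$.

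The set $\mathsf A_n$ is a function of $\Xi_n=(W_{1:n},C_{1:n})$. Consider the event
$$\big\{S_1\in\mathsf A_n,\ f(S_1)\le\bar f,\ \operatorname{vol}(\mathsf A_n)\le e^{-n\gamma}\big\}.$$
Under the joint law of $(S_1,\Xi_n)$, it has probability at least $1-3\eta$ for large $n$. Under the product of the marginals, it has probability at most $\bar fe^{-n\gamma}$. Data processing applied to its indicator gives, for large $n$,
$$I(S_1;\Xi_n)\ge(1-3\eta)(n\gamma-\log\bar f)-\log2.$$
By Lemma 3, $\kappa+h\ge(1-3\eta)(\Lambda-2d\eta)$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 1(c):** Cut $\mathbb R^d$ by the finitely many half-spaces $\{s_i<a\}$ with $a\in2^{-j}\mathbb Z$ and $|a|\le k$. Let $\widetilde U_t$ be the cell that contains $S_t$. In both cases of (c), the preimage of such a half-space under $g_{1,t}$ is an open or closed half-space, or is empty or all of $\mathbb R^d$.

Given $W_{1:n}$, the sequence $\widetilde U_{1:n}$ is therefore determined by the position of $S_1$ relative to $O(n)$ hyperplanes. It takes $O(n^d)$ values, so
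$$H(U^j_{1:n}\mid\mathcal G_n)\le O(\log n)+nH(U_1^j\mid\widetilde U_1).$$
Thus $h_j\le H(U_1^j\mid\widetilde U_1)$, which tends to zero as $k\to\infty$ by (I1). ∎

## B Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1:** If $\lambda_1\le0$, Theorem 1(a) gives $\kappa=0$. The conditional laws of $W_u$ given $\mathcal F_{u-1}$ and given $\mathcal G_{u-1}$ then agree a.s. for every $u$, so the model is invertible.

Conversely, invertibility makes $\mathcal F_0$ and $\mathcal G_0$ agree up to null sets, and it makes $U^j_{1:n}$ measurable with respect to $\mathcal G_n$. So $\kappa=h=0$, and Theorem 1(b) gives $\Lambda=0$. ∎

**Proof of Theorem 2:** Correct specification ensures that Corollary 1 applies.

(a) Algoet (1992) constructs estimators $\widehat P_n$, based on $W_{1-n:0}$, with the following property. For every stationary ergodic process with values in a Polish space, $\widehat P_n$ converges weakly a.s. to the law of $W_1$ given $\mathcal G_0$. Since $\kappa=0$, this is also the law of $W_1$ given $\mathcal F_0$.

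By uniqueness of the quantile, the VaR $\widetilde v$ of $\widehat P_n$ converges to $v_1$. By continuity of the marginals, $\widehat P_n\{X\ge\widetilde v\}\to1-\beta$ and
$$\widehat P_n\{X\ge\widetilde v,\ Y\le y\}\to(1-\beta)F_1^{Y|X}(y)\qquad\text{for all }y.$$
By uniqueness of the second quantile, the CoVaR of $\widehat P_n$ converges to $c_1$. Now apply the same rule to $W_{1:n}$. By stationarity its error has the same law, so it tends to zero in probability.

(b) If there is no such $\varepsilon$, then by stationarity $(v_1,c_1)$ is a limit in probability of $\mathcal G_0$-measurable pairs. It is then a.s. equal to such a pair, and the same holds for its lags. So the model is invertible, which contradicts Corollary 1. ∎

## C Proof of Theorem 3

**Lemma 5.** *Suppose Assumptions 1 and 4 hold, $\lambda_1\le0$ and $\eta>0$. Almost surely, for all large $n$, every $\vartheta\in\Theta\times\mathbb R^d$ within $e^{-6\eta n}$ of $(\theta_0,S_1)$ satisfies*
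$$\max_{1\le t\le n}\|S_t(\vartheta)-S_t\|\le e^{-3\eta n}.$$

**Proof:** By (A.1), there is an $L$ with $\mathbb E\log^+\|J_{1,L+1}\|<\eta L/2$. Let $1\le u\le t\le n$. For each residue modulo $L$, split $J_{u,t}$ into blocks of length $L$ that start at this residue, and at most $2L$ single factors. Averaging over the residues gives
$$\log\|J_{u,t}\|\le\frac1L\sum_{i=1}^n\log^+\|J_{i,i+L}\|+2L\max_{1\le i\le n}\log K_i.$$
The maximum of $n$ identically distributed integrable variables is a.s. $o(n)$. Together with the ergodic theorem, this shows that for large $n$ all these $\|J_{u,t}\|$, $K_t$ and $K_t'$ are at most $e^{\eta n}$.

Put $e_t=S_t(\vartheta)-S_t$. As long as $\|e_t\|\le1$, we have $e_{t+1}=J_te_t+\zeta_t$ with
$$\|\zeta_t\|\le K_t\|e_t\|^2+K_t'\|\theta-\theta_0\|.$$
If $\|e_u\|\le e^{-3\eta n}$ for all $u<t$, then
$$\|e_t\|=\Big\|J_{1,t}e_1+\sum_{u=1}^{t-1}J_{u+1,t}\zeta_u\Big\|\le3ne^{-4\eta n}\le e^{-3\eta n}$$
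for large $n$. The claim follows by induction on $t$. ∎

**Proof of Theorem 3:** All limits hold a.s. We say that an array $x_{n,t}$ *vanishes in density* if, for each $\varepsilon>0$, the fraction of $t\le n$ with $\|x_{n,t}\|>\varepsilon$ tends to zero.

*Step 1: excess scores.* Given $\mathcal F_{t-1}$, the expected excess scores of a report $a$ are
$$\Delta_t^v(a)=\int_{v_t}^a\big[F_t^X(x)-\beta\big]\,d\Gamma(x),\qquad\Delta_t^c(a)=(1-\beta)\int_{c_t}^a\big[F_t^{Y|X}(y)-\alpha\big]\,d\Gamma(y),$$
where the second uses the true stress event. By Assumption 3, both are positive away from the true value and increase with the distance from it on either side.

*Step 2: concentration.* For fixed $\vartheta\in\mathcal N_k$ and $\vartheta'\in\mathcal N_{k'}$, the paths $v_t(\vartheta)$ and $c_t(\vartheta')$ are predictable. Put
$$\begin{aligned}d_t^v(\vartheta)&=\rho_\beta(v_t(\vartheta),X_t)-\rho_\beta(v_t,X_t),\\ d_t^c(\vartheta,\vartheta')&=\mathbf 1_{\{X_t>v_t(\vartheta)\}}\big[\rho_\alpha(c_t(\vartheta'),Y_t)-\rho_\alpha(c_t,Y_t)\big].\end{aligned}$$
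Both lie in $[-1,1]$. The first has conditional mean $\Delta_t^v(v_t(\vartheta))$. The second has conditional mean at least $\Delta_t^c(c_t(\vartheta'))-|F_t^X(v_t(\vartheta))-\beta|$.

By the Azuma–Hoeffding inequality, the average of either sequence falls short of the average of its conditional means by more than $x$ with probability at most $e^{-nx^2/2}$. Take $x=D_n(k)$ for the first and $x=D_n(k)+D_n(k')$ for the second. Summed over all candidates, these probabilities are at most $2n^{-2}$. By the Borel–Cantelli lemma, for large $n$ no such shortfall occurs for any candidate.

*Step 3: a competitor.* Fix $\eta>0$ and put $k_n=\lceil9\eta n\rceil$. For large $n$, some $\vartheta_n\in\mathcal N_{k_n}$ lies within $2^{-k_n}\le e^{-6\eta n}$ of $(\theta_0,S_1)$.

The function $\Gamma\circ\varphi$ is bounded, monotone and continuous, hence uniformly continuous. Also, $|\rho_\tau(a,y)-\rho_\tau(a',y)|\le|\Gamma(a)-\Gamma(a')|$. By Lemma 5, therefore, $d_t^v(\vartheta_n)$ and $d_t^c(\vartheta,\vartheta_n)$ tend to zero uniformly in $t\le n$ and $\vartheta$. Moreover, $\limsup_nD_n(k_n)\le C\sqrt\eta$, where $C$ does not depend on $\eta$.

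*Step 4: the VaR path.* Let $(\widehat k,\widehat\vartheta)$ minimize (2). By Step 2 and minimality,
$$\frac1n\sum_{t=1}^n\Delta_t^v(\widehat v_t)+D_n(\widehat k)\le\frac1n\sum_{t=1}^nd_t^v(\widehat\vartheta)+2D_n(\widehat k)\le o(1)+2D_n(k_n).$$
Since $\eta$ is arbitrary, both terms on the left tend to zero.

For $\varepsilon>0$, the variables $\mu_t=\min_\pm\Delta_t^v(\varphi(R_{1,t}\pm\varepsilon))$ are positive, stationary and ergodic. For any $\gamma>0$,
$$\mathbf 1_{\{|\varphi^{-1}(\widehat v_t)-R_{1,t}|>\varepsilon\}}\le\mathbf 1_{\{\mu_t\le\gamma\}}+\Delta_t^v(\widehat v_t)/\gamma.$$
Average over $t$, and let $n\to\infty$ and then $\gamma\downarrow0$. This shows that $\varphi^{-1}(\widehat v_t)-R_{1,t}$ vanishes in density. Consequently, for every $\varepsilon>0$,
$$\limsup_n\frac1n\sum_{t=1}^n|F_t^X(\widehat v_t)-\beta|\le\mathbb E\big[F_1^X(\varphi(R_{1,1}+\varepsilon))-F_1^X(\varphi(R_{1,1}-\varepsilon))\big].$$
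By continuity, the right-hand side tends to zero as $\varepsilon\downarrow0$.

*Step 5: the CoVaR path.* Step 2 and minimality in (3) give
$$\frac1n\sum_{t=1}^n\Delta_t^c(\widehat c_t)\le\frac1n\sum_{t=1}^n|F_t^X(\widehat v_t)-\beta|+D_n(\widehat k)+o(1)+2D_n(k_n).$$
By Steps 3 and 4, the left-hand side tends to zero. As in Step 4, $\varphi^{-1}(\widehat c_t)-R_{2,t}$ vanishes in density, and hence so does $\widehat S_t-S_t$. The claim on the fitted paths follows from continuity of $\varphi$ and the ergodic theorem.

*Step 6: the parameter.* When $\widehat S_t$ and $\widehat S_{t+1}$ are within $\varepsilon\le1$ of the true states, the summand of $M_n(\theta_0)$ is at most $\min\{1,(K_t+1)\varepsilon\}$. Step 5, the ergodic theorem and $\varepsilon\downarrow0$ give $M_n(\theta_0)\to0$.

Now let $\theta^*\ne\theta_0$. By Assumption 4(i) and (iii), there is an $\varepsilon\in(0,1)$ for which the event
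$$\inf\big\{\|g(s,W_t;\theta)-S_{t+1}\|:\ \|s-S_t\|\le\varepsilon,\ \theta\in\Theta,\ \|\theta-\theta^*\|\le\varepsilon\big\}>2\varepsilon$$
has probability $p^*>0$. By the ergodic theorem and Step 5,
$$\liminf_n\inf_{\|\theta-\theta^*\|\le\varepsilon}M_n(\theta)\ge\varepsilon p^*>0.$$
Since $M_n(\widehat\theta_n)\le M_n(\theta_0)\to0$, the estimator eventually stays out of this ball. For any $\gamma>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\gamma\}$. Hence $\widehat\theta_n\to\theta_0$. ∎
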